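# Sparsity in a tight frame passes to an orthonormal basis at a logarithmic rate, and in general at no algebraic rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for $\ell_q$-minimization with a tight frame $D$ require $D^*x$ to be compressible. We ask how much of this compressibility survives in the best basis. We prove that every tight frame of $\mathbb R^N$ admits an orthonormal basis $U$ in which the best $t$-term error is at most $C(\log t)^{-c}\|D^*x\|_q$ for all $x$, all $t\ge2$ and all $q\in(0,1]$. The constants are absolute. The logarithm cannot be replaced by any power of $t$. We construct explicit equal-norm tight frames, with redundancy tending to one, and signals with only three nonzero frame coefficients. For every fixed $p<2$ and $\kappa\ge1$, in all sufficiently large members of this family, every basis with condition number at most $\kappa$ gives one of these signals an $\ell_p$-norm of at least $N^{c(p,\kappa)}$. Thus no sparsity exponent is inherited in general, although the frame recovers these signals exactly from $O(\log N)$ measurements.

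**Keywords:** Compressed sensing; Tight frame; Orthonormal basis; $\ell_q$-minimization; Best $t$-term approximation

## 1 Introduction

Compressed sensing recovers a signal $x\in\mathbb R^N$ from $y=Ax$, where $A$ has few rows. It was first developed for signals that are sparse in an orthonormal basis, and was later extended to redundant systems.

**Definition 1** (Tight frame) The columns of $D\in\mathbb R^{N\times d}$ form a tight frame if $DD^*=I$.

For such a frame one solves

$$\hat x=\arg\min_z\{\|D^*z\|_q: Az=y\},\qquad 0<q\le1. \tag{1}$$

Candès, Eldar, Needell and Randall [4] proved stable recovery for $q=1$ under a restricted isometry property adapted to $D$. Li and Lin [12] showed that $\delta_{2s}<1/2$ suffices for small $q$, and Liang, Zhang and Zhang [13] estimated the admissible range of $q$.

The first motivation given in [4] is that a sparsifying orthonormal basis may not exist. The guarantees in [4, 12, 13], however, have the same form as those for a basis. This raises a question that comes before the choice of $q$. Can the frame always be replaced by a basis, perhaps at the price of a larger exponent? That is, given $q\le1$, are there $p<2$ and $C$ such that every tight frame admits an orthonormal basis $U$ with

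$$\|U^*x\|_p\le C\|D^*x\|_q\qquad\text{for all }x? \tag{2}$$

Any $p<2$ would give an algebraic approximation rate in $U$. We also allow bases that are not orthogonal.

**Definition 2** (Coefficient map) The coefficient map $T$ of a basis sends a vector to its coordinates in that basis. If the basis has condition number at most $\kappa$, we scale it so that $\|x\|_2\le\|Tx\|_2\le\kappa\|x\|_2$.

Several earlier results bear on this question. Wilson bases [5] replace certain Gabor frames of redundancy two by localized orthonormal bases. Donoho [6] compared orthonormal bases with each other, and Kutyniok [11] compared given pairs of frames through their cross Gram matrices. Subsampling [1–3] reduces the redundancy of a frame to $1+\varepsilon$, but it loses tightness and does not reach a basis. For Wannier functions, a localized tight frame can exist where a localized orthonormal basis is topologically impossible [10]. That obstruction concerns spatial localization, whereas sparsity allows the large coefficients to lie anywhere. We know of no published result that decides (2), or that gives a dimension-free substitute for it.

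The following example will answer (2) negatively. Let $n\ge2$ be a power of two, and put $w=2^n$, $L=2n$, $d=Lw$ and $N=d-w$. Write $\mathbb R^w=(\mathbb R^2)^{\otimes n}$. Let $H_k$ act on the $k$th factor as $2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, with $k$ read modulo $n$. Set

$$V_0=I,\qquad V_i=H_iV_{i-1}.$$

These matrices are commuting symmetric involutions and $V_L=I$. They form a closed loop of orthonormal bases indexed by $\mathbb Z_L$. Let $J_i:\mathbb R^w\to\mathbb R^d$ be the inclusion of the $i$th block, and put

$$Y=L^{-1/2}\sum_iJ_iV_i,\qquad X=\ker Y^*,\qquad P=I-YY^*.$$

Identify $X$ isometrically with $\mathbb R^N$. The columns of $P$ form an equal-norm tight frame $D_n$ of $X$, with redundancy $L/(L-1)$. The frame coefficients of $x\in X$ are its own entries. The signals

$$x_{i,a}=J_{i+1}H_{i+1}e_a-J_ie_a,\qquad i\in\mathbb Z_L,\quad 1\le a\le w, \tag{3}$$

belong to $X$. Each has three nonzero entries and Euclidean norm $\sqrt2$. Linking consecutive blocks by single gates is borrowed from the clock construction of quantum complexity theory [9].

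We show that the signals (3) obey no dimension-free algebraic approximation bound in bases of bounded condition number. Hence (2) fails for every $q>0$ and every $p<2$. We then prove the substitute that does hold: every tight frame admits an orthonormal basis with a dimension-free logarithmic rate.

Section 2 contains the lemmas. Section 3 states the main results, Sect. 4 proves them, and Sect. 5 concludes.

*Notations:* For a vector $v$, $\sigma_t(v)$ is its Euclidean distance to the $t$-sparse vectors, and $v_J$ is its restriction to $J$. We use the standard bound $\sigma_t(v)\le t^{1/2-1/p}\|v\|_p$ for $p<2$. For a matrix $B$, $\|B\|$ is the operator norm and $\|B\|_{1\to1}$ is the largest $\ell_1$-norm of a column. We put

$$\|B\|_S=\max\{\|B\|_{1\to1},\|B^*\|_{1\to1}\}.$$

This norm is submultiplicative and dominates $\|B\|$. For a contraction $B$, meaning $\|B\|\le1$, put $\Delta_B(x)=(\|x\|_2^2-\|Bx\|_2^2)^{1/2}$. In connection with the example, we write $\langle B,B'\rangle=w^{-1}\operatorname{tr}(B^*B')$ and $|B|=\langle B,B\rangle^{1/2}$ for matrices, so that $|BB'|\le|B|\,\|B'\|$. The letter $C$ denotes absolute constants.

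## 2 Some useful lemmas

The first two lemmas concern the example. Let $\rho(i,j)$ be the cyclic distance on $\mathbb Z_L$. The matrix $V_iV_j$ is a product of $\rho(i,j)$ distinct $H_k$. Hence

$$\text{each row and column of }V_iV_j\text{ has }2^{\rho(i,j)}\text{ nonzero entries, all of modulus }2^{-\rho(i,j)/2}. \tag{4}$$

For a power of two $R\le L$, divide $\mathbb Z_L$ into $R$ arcs $I$ of length $\ell=L/R$. Put

$$Y_I=\ell^{-1/2}\sum_{i\in I}J_iV_i,\qquad P_R=\sum_IY_IY_I^*.$$

Then $P_R$ is an orthogonal projection whose range contains that of $Y$, and $P_1=YY^*$. By (4), $\|P_R\|_{1\to1}\le2^{n/R}$. The first lemma is an uncertainty principle of the usual coherence type [7].

**Lemma 3** *Fix $R$ and $\lambda>0$. If $B\in\mathbb R^{d\times w}$ and $\|B\|_{1\to1}\le2^{\lambda n}$, then, uniformly as $n\to\infty$,*

$$|P_RB|\le\sqrt{6\lambda R}\,|B|+o(1).$$

*Proof* Put $B_i=J_i^*B$ and $r=\lceil5\lambda n\rceil$. We have

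$$|P_RB|^2=\ell^{-1}\sum_I\sum_{i,j\in I}\langle V_iB_i,V_jB_j\rangle.$$

Pairs with $\rho(i,j)\le r$ contribute at most $(2r+1)\ell^{-1}|B|^2$, which is at most $6\lambda R|B|^2$ for large $n$. By (4), the other pairs contribute at most $2^{-r/2}\|B\|_{1\to1}^2=o(1)$. □

For a coefficient map $T:X\to\mathbb R^N$, put

$$e(t)=\max_{i,a}\sigma_t(Tx_{i,a}).$$

The next lemma turns compressibility of the signals into compressibility of an extension of $T$. It uses the fact that the loop is closed.

**Lemma 4** *Fix $\kappa$, and let $n$ be sufficiently large. For every $T$ as in Definition 2 there is $\Pi\in\mathbb R^{N\times d}$ with $\Pi|_X=T$ and the following property. For every integer $t\in[n,2^{n/100}]$ there is a matrix $S$ with*

$$\|S\|_S\le t^6,\qquad |\Pi-S|\le n^3\bigl(e(t)+t^{-1/2}\bigr).$$

*Proof* Assume $\kappa\le n$, and put $h=n/2$ and $\delta=e(t)+2\kappa t^{-1/2}$. Define

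$$E_i=TPJ_iV_i,\qquad C_i=E_{i+1}-E_i.$$

Then $\sum_iC_i=0$ and $\|E_i-E_j\|\le\sqrt2\kappa$. The columns of $C_iV_i$ are the vectors $Tx_{i,a}$.

Keep the $t$ largest entries in each column of $C_iV_i$. Then set to zero the rows that still have more than $t^2$ nonzero entries; there are at most $w/t$ such rows. The resulting matrix $G_i$ has at most $t^2$ nonzero entries per row, its rows have $\ell_1$-norm at most $2\kappa t$, and $\hat C_i=G_iV_i$ satisfies $|\hat C_i-C_i|\le\delta$.

Call a matrix *flat* if its entries are $O(n\kappa t2^{-n/4})$. By (4), a sum of at most $L$ matrices $\hat C_jV_i$ with $\rho(i,j)\ge h$ is flat.

*Step 1: comparing the two directions.* Put

$$F_i=\sum_{k=0}^{h-1}\hat C_{i+k}V_i,\qquad F_i'=\sum_{k=1}^{h}\hat C_{i-k}V_i.$$

Since $\sum_jC_j=0$, the sum $F_i+F_i'$ is flat up to an error of norm at most $L\delta$.

Index the columns by $\{0,1\}^n$. Each row of $F_i$ is supported in at most $ht^2$ subcubes with free coordinates $i+1,\dots,i+h-1$. Each row of $F_i'$ is supported in at most $ht^2$ subcubes with free coordinates $i-h+1,\dots,i$. These coordinate sets are disjoint modulo $n$, so a subcube of the first kind meets one of the second kind in at most one point. Therefore

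$$\Omega_i=\operatorname{supp}F_i\cap\operatorname{supp}F_i'$$

has at most $h^2t^4\le t^6$ entries per row.

Define $Z_i$ by letting $Z_iV_i$ be the restriction of $-F_i$ to $\Omega_i$. Then $Z_iV_i+F_i$ is the restriction of $F_i+F_i'$ to $\operatorname{supp}F_i\setminus\Omega_i$. It is therefore also flat up to an error of norm at most $L\delta$.

*Step 2: consecutive differences.* From the definitions,

$$(Z_{i+1}-Z_i-\hat C_i)V_i=(Z_{i+1}V_{i+1}+F_{i+1})H_{i+1}-(Z_iV_i+F_i)-\hat C_{i+h}V_i.$$

The right side is flat up to an error of norm at most $2L\delta$. The left side has at most $4t^6$ nonzero entries per row. A flat matrix restricted to such a support has norm $O(n^{3/2}\kappa t^42^{-n/4})\le\delta$, because $2^{-n/4}\le t^{-25}$. Hence $|Z_{i+1}-Z_i-C_i|=O(n\delta)$. Summing, we obtain, with $W=Z_0-E_0$,

$$|E_i+W-Z_i|=O(n^2\delta)\qquad\text{for all }i. \tag{5}$$

*Step 3: independence of $t$.* Perform the same construction for $\bar t=\lfloor2^{n/100}\rfloor$, and mark its objects with bars. Note that $\bar\delta\le\delta$. Put $Q_i=Z_i-\bar Z_i$, so that $Q_0=W-\bar W$. By (5), $|Q_0-Q_n|=O(n^2\delta)$.

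Each $Q_iV_i$ has at most $2\bar t^{\,6}$ nonzero entries per row. By (4),

$$|\langle Q_0,Q_n\rangle|\le2\bar t^{\,6}2^{-n/2}|Q_0||Q_n|\le\tfrac12|Q_0||Q_n|.$$

Thus $|Q_0|\le\sqrt2|Q_0-Q_n|$, and (5) remains true with $\bar W$ in place of $W$.

Define $\Pi$ by $\Pi J_i=(E_i+\bar W)V_i$. It does not depend on $t$. It agrees with $T$ on $X$, because $\sum_iV_iJ_i^*x=0$ for $x\in X$.

*Step 4: trimming columns.* The matrix $Z_iV_i$ is within $h\delta$ of the restriction of $(E_i-E_{i+h})V_i$ to $\Omega_i$. The rows and columns of that restriction have Euclidean norm at most $\sqrt2\kappa$. At most $w/t$ columns of $\Omega_i$ have more than $2nt^7$ entries. Set these columns of the restriction to zero, at a cost of at most $\delta$, and call the result $S^{(i)}$.

The matrix $S=[S^{(0)},\dots,S^{(L-1)}]$ has absolute row and column sums at most $3t^5\le t^6$. Finally $|\Pi-S|=O(n^{5/2}\delta)$, which gives the stated bound for large $n$. □

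The remaining lemmas serve the positive result. We use the theorem of Batson, Spielman and Srivastava [3]. If $\sum_iu_iu_i^*=I$ on a $k$-dimensional space and $b>1$, then there are weights $\mu_i\ge0$, at most $\lceil bk\rceil$ of them nonzero, with

$$I\preceq\sum_i\mu_iu_iu_i^*\preceq\Bigl(\frac{\sqrt b+1}{\sqrt b-1}\Bigr)^2I. \tag{6}$$

The following unweighted consequence is close to results in [2].

**Lemma 5** *Let $\mathcal K\subset\mathbb R^M$ be a subspace and $1/M\le\theta\le1$. There is an index set $J$ with $\#J\le\dim\mathcal K+4\theta M$ such that*

$$\|v\|_2\le10\theta^{-3/2}\bigl(\|v_J\|_2+\operatorname{dist}(v,\mathcal K)\bigr)\qquad\text{for all }v.$$

*Proof* Partition the indices into at most $2\theta M$ blocks of size at most $2/\theta$. Enlarge $\mathcal K$ by the indicator vectors of the blocks. The projections $u_i$ of the coordinate vectors onto the enlarged space satisfy $\|u_i\|_2^2\ge\theta/2$.

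Apply (6) with $b=1+\theta$, and let $J$ be the support of the weights. It has the required size. The upper bound in (6) is at most $36\theta^{-2}I$, so $\mu_i\le72\theta^{-3}$. Hence $\|v\|_2^2\le72\theta^{-3}\|v_J\|_2^2$ on $\mathcal K$. The triangle inequality gives the general case. □

**Lemma 6** *Let $\Gamma\in\mathbb R^{N\times N}$, $\varepsilon>0$ and $1/N\le\theta\le1/10$. There is $E$ with $\|E\|_S\le1$ such that $\Gamma+\varepsilon E$ has at most $6\theta N$ singular values below $\varepsilon\theta^5/5$.*

*Proof* Put $k=\lceil2\theta^{-2}\rceil$. Let $G$ have independent rows of the form $k^{-1}\sum_{l=1}^kg_le_{j_l}^*$. Here the $j_l$ are uniform indices, the $g_l$ are uniform in $[-1,1]$, and all are independent. Consider the first $N-\lceil\theta N\rceil$ rows of $\Gamma+\varepsilon\theta G$.

Fix one of these rows and condition on the others. The orthogonal complement of the others has dimension at least $\theta N$. So at least $\theta N/2$ coordinate vectors have a projection of norm at least $\sqrt{\theta/2}$ onto it. With probability at least $1-\theta$, some $j_l$ is such a coordinate. Varying the corresponding $g_l$ shows that, with total probability at least $1-2\theta$, the fixed row has distance at least

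$$\eta=\varepsilon\theta^2\sqrt{\theta/2}\,/k$$

from the span of the others.

Choose a realization in which at most $2\theta N$ of these rows fail. At least $N-4\theta N$ rows remain. For the matrix they form, the sum of the inverse squared singular values equals the sum of the inverse squared distances of each row from the span of the rest [14, Lemma A.4]. This sum is at most $N/\eta^2$. Thus $\Gamma+\varepsilon\theta G$ has at most $5\theta N$ singular values below $\eta\sqrt\theta$, and $\eta\sqrt\theta\ge\varepsilon\theta^5/5$.

At most $\theta N$ columns of $G$ have $\ell_1$-norm above $1/\theta$. Set them to zero and multiply by $\theta$ to obtain $E$. The deletion has rank at most $\theta N$. □

The last lemma makes a matrix nearly isometric and removes a small excess of rows.

**Lemma 7** *Let $0<\varepsilon,\tau\le1/2$ and $K\ge2$. Put $K'=K^{(\varepsilon\tau)^{-C}}$ for a sufficiently large absolute $C$, and assume $N\ge K'$. Let $B$ be a contraction with $N+k$ rows, where $0\le k\le\varepsilon^2N/16$ and $\|B\|_S\le K$. Let $B_0$ consist of its first $N$ rows, and let $Q$ be the spectral projection of $B^*B$ for $[0,\tau^2)$.*

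*Then there is a contraction $\Phi$ with $N$ rows and $\|\Phi\|_S\le K'$ such that, whenever $\|x\|_2\le1$ and $\|x\|_1\le K$,*

$$\Delta_\Phi(x)^2\le\|Qx\|_2^2+2\varepsilon^2,\qquad\|\Phi x-B_0x\|_2\le2\Delta_{B_0}(x)+\varepsilon.$$

*Proof* Put $r=\lceil\tau^{-2}\log(2/\varepsilon^2)\rceil$ and

$$f(\lambda)=\sum_{j=0}^r4^{-j}\binom{2j}{j}(1-\lambda)^j.$$

This is a Taylor polynomial of $\lambda^{-1/2}$, and the Taylor coefficients decrease. Therefore

$$\max\{\sqrt\lambda,\,1-(1-\lambda)^{r+1}\}\le\sqrt\lambda f(\lambda)\le1\qquad(0\le\lambda\le1).$$

Hence $\Psi=Bf(B^*B)$ is a contraction with $\|\Psi\|_S\le K^{4r+1}$, and

$$\Delta_\Psi(x)^2\le\|Qx\|_2^2+\varepsilon^2,\qquad\|\Psi x-Bx\|_2\le\Delta_B(x). \tag{7}$$

Both $\Psi x$ and $Bx$ have $\ell_1$-norm at most $K_1=K^{4r+2}$.

Choose an integer $g$ with $2\varepsilon^{-2}\le2^g<4\varepsilon^{-2}$, and a power of two $b$ with $K_1^4\le b<2K_1^4$. Let $\mathcal H$ be the symmetric orthogonal Walsh–Hadamard matrix of order $b$. Stack the matrices $2^{-g/2}\mathcal H^{\nu_1}\otimes\dots\otimes\mathcal H^{\nu_g}$, for $\nu\in\{0,1\}^g$, to form an isometry with $b^g$ columns. Take a direct sum of $\lceil k/b^g\rceil$ copies, keep $k$ columns, and add zero rows. Since $2^g(k+b^g)\le N$, this gives an isometry $\Theta\in\mathbb R^{N\times k}$ with $\|\Theta\|_S\le(2b)^{g/2}$.

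The product of two distinct tensor products has entries of modulus at most $b^{-1/2}$. Hence

$$\|\Theta^*u\|_2^2\le2^{-g}\bigl(\|u\|_2^2+b^{-1/2}\|u\|_1^2\bigr)\le\varepsilon^2\quad\text{if }\|u\|_2\le1,\ \|u\|_1\le K_1. \tag{8}$$

Define $\Lambda(u,v)=(I-\Theta\Theta^*)u+\Theta v$ and $\Phi=\Lambda\Psi$. Then $\Lambda$ is a contraction, $\Delta_\Lambda(u,v)=\|\Theta^*u\|_2$, and $\|\Phi\|_S\le K^{O(gr)}\le K'$. The first assertion follows from (7) and (8). For the second, write

$$\Phi x-B_0x=\Lambda\bigl(\Psi x-(B_0x,0)\bigr)-\Theta\Theta^*B_0x.$$

Both $\|\Psi x-Bx\|_2$ and $\|Bx-(B_0x,0)\|_2$ are at most $\Delta_{B_0}(x)$, and (8) bounds the last term. □

## 3 Main results

The first theorem shows that no sparsity exponent passes from a general tight frame to a well-conditioned basis.

**Theorem 8** *Fix $\kappa\ge1$ and $\beta>0$. There is $c=c(\kappa,\beta)>0$ such that the following holds for all sufficiently large powers of two $n$. For every basis of $X\cong\mathbb R^N$ with condition number at most $\kappa$, one of the $3$-sparse signals $x$ in (3) satisfies*

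$$\sigma_t(Tx)\ge N^ct^{-\beta}\qquad\text{for some integer }t\ge1. \tag{9}$$

*In particular, $\|Tx\|_p\ge N^c$ when $1/p=\beta+1/2$.*

*Moreover, fix $K\ge1$ and let $n$ be sufficiently large in terms of $\kappa,\beta,K$. Then, for every such basis, the bound $\sigma_t(Tx)\le K\exp(-(\log t)^\beta)$ fails for some signal in (3) and some $t\ge1$.*

The signals satisfy $\|D_n^*x\|_q\le3^{1/q}$. So (2) fails by a power of the dimension for every $q>0$ and $p<2$. This affects recovery as well.

**Corollary 9** *Fix $\kappa\ge1$ and $\beta>0$, and let $n$ be a sufficiently large power of two.*

(i) *With high probability, a Gaussian matrix with $C\log N$ rows recovers all signals (3) exactly through (1) with $D=D_n$, for every $q\in(0,1]$.*

(ii) *For every basis with condition number at most $\kappa$, there are a signal $x$ in (3) and an integer $m\ge N^{c'}$, where $c'=c'(\kappa,\beta)>0$, with the following property. For every $A$ with at most $m$ rows and every $q\in(0,1)$, each minimizer $\hat x$ of $\|Tz\|_q$ subject to $Az=Ax$ satisfies $\|\hat x-x\|_2\ge m^{-\beta}$.*

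Compressibility itself always passes to an orthonormal basis, uniformly in the frame and the dimension.

**Theorem 10** *There are absolute constants $c,C>0$ with the following property. For every tight frame $D\in\mathbb R^{N\times d}$ there is an orthonormal basis $U$ of $\mathbb R^N$ such that*

$$\sigma_t(U^*x)\le C(\log t)^{-c}\|D^*x\|_q \tag{10}$$

*for all $x\in\mathbb R^N$, all $t\ge2$ and all $q\in(0,1]$.*

*Remark 11* One basis serves all signals and all values of $t$ in (10). No localization, incoherence or redundancy bound is assumed. Every signal that is $s$-sparse in the frame is within relative error $\varepsilon$ of one that is $\exp((2s/\varepsilon)^C)$-sparse in $U$. Theorem 8 shows that the rate in (10) cannot be improved to $\exp(-(\log t)^\beta)$ for any $\beta>0$.

*Remark 12* A restriction on $\kappa$ is necessary in Theorem 8. Deleting one block of coordinates gives a coefficient map with condition number at most $\sqrt L=O(\sqrt{\log N})$, and the signals (3) remain $3$-sparse under it.

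## 4 Proof of main results

### 4.1 Proof of Theorem 8

*Proof* Choose a power of two $R\ge2^{17}\kappa^2$ and an integer $k$ with

$$\Bigl(1-\frac1{16\kappa^2}\Bigr)^{k/2}\le\frac1{4\kappa R}.$$

Put $\gamma=1/(10R)$. We first prove the following claim.

*Claim.* For large $n$, there are no integers $n=t_0<t_1<\dots<t_{2k}\le2^{\gamma n}$ such that

$$t_j\ge t_{j-1}^{100},\qquad e(t_j)\le t_{j-1}^{-50}\qquad(1\le j\le2k). \tag{11}$$

Suppose that such integers and bases exist along a sequence $n\to\infty$. Lemma 4 gives an extension $\Pi$ of $T$ and matrices $S_j$ with

$$\|S_j\|_S\le t_j^6,\qquad|\Pi-S_j|\le t_{j-1}^{-40}.$$

When multiplying a matrix of operator norm at most $t_j^{10}$, we may therefore interchange $\Pi$ and $S_{j+1}$, or their transposes, with error $o(1)$ in $|\cdot|$. Also $t_{2k}^{10}\le2^{n/R}$.

*Step 1: an upper bound for $\Pi^*$.* Let $G\in\mathbb R^{N\times w}$ satisfy $\|G\|\le t_j^{10}$ for some $j<2k$, and $\|G\|_{1\to1}\le2^{n/40}$. Then $\|S_{j+1}^*G\|_{1\to1}\le2^{n/24}$. Lemma 3, applied to $P_1$, gives

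$$|YY^*\Pi^*G|\le\tfrac12|\Pi^*G|+o(1).$$

Since $\Pi P=TP$, we also have $|P\Pi^*G|\le\kappa|G|$. Hence

$$|\Pi^*G|\le2\kappa|G|+o(1). \tag{12}$$

*Step 2: an upper bound for $\Pi$.* Let $B\in\mathbb R^{d\times w}$ satisfy $\|B\|\le t_j^{10}$ for some $j\le2k-2$, $|B|\le2$, and $\|B\|_{1\to1}\le2^{n/50}$. The matrix $G=S_{j+1}B$ satisfies the assumptions of Step 1 with index $j+1$, and $|G-\Pi B|=o(1)$. Therefore

$$|G|^2\le\langle\Pi^*G,B\rangle+o(1)|G|\le\bigl(2\kappa|B|+o(1)\bigr)|G|+o(1).$$

It follows that

$$|\Pi B|\le2\kappa|B|+o(1). \tag{13}$$

*Step 3: a lower bound for $\Pi$.* Suppose in addition that $\|B\|_{1\to1}\le2^{2n/R}$, and put $B'=P_{128}B$. Lemma 3 and the choice of $R$ give $|B'|\le|B|/(8\kappa)+o(1)$. Moreover $\|B'\|\le\|B\|$ and

$$\|B'\|_{1\to1}\le2^{n/128+2n/R}\le2^{n/50},$$

so (13) applies to $B'$. The columns of $B-B'$ lie in $X$, where $\Pi=T$. Consequently

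$$|\Pi B|\ge|B-B'|-2\kappa|B'|-o(1)\ge\tfrac12|B|-o(1). \tag{14}$$

*Step 4: approximating $Y$ from the range of $\Pi^*$.* Fix one of the $R$ arcs $I$ and an index $i\in I$. Start with $B_0=Y_IV_i$. With $\alpha=1/(4\kappa^2)$, define for $0\le j<k$

$$G_j=S_{2j+1}B_j,\qquad B_{j+1}=B_j-\alpha S_{2j+2}^*G_j.$$

We have $|B_0|=\|B_0\|=1$ and, by (4), $\|B_0\|_{1\to1}\le\sqrt\ell\,2^{n/R}$. Induction gives

$$\|B_j\|\le t_{2j}^{10},\qquad\|B_j\|_{1\to1}\le2^{n/R}t_{2j}^{10}\le2^{2n/R}.$$

Up to errors $o(1)$, we have $G_j=\Pi B_j$ and $B_{j+1}=B_j-\alpha\Pi^*G_j$. Thus (12) and (14) give, inductively,

$$\begin{aligned}|B_{j+1}|^2&\le|B_j|^2-2\alpha|G_j|^2+4\kappa^2\alpha^2|G_j|^2+o(1)\\&\le(1-\alpha/4)|B_j|^2+o(1).\end{aligned}$$

In particular, the condition $|B_j|\le2$ persists. After $k$ steps, multiply on the right by $V_i$. This shows that $Y_I$ is within $1/(4\kappa R)+o(1)$ of a matrix of the form $\Pi^*G$.

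Since $Y=R^{-1/2}\sum_IY_I$, we obtain a decomposition

$$Y=\Pi^*G+F,\qquad|F|\le\frac1{4\kappa\sqrt R}+o(1). \tag{15}$$

Applying (13) to each $Y_IV_i$ also gives $|\Pi Y|\le2\kappa\sqrt R+o(1)$.

*Step 5: the contradiction.* Apply $P$ to (15). This gives $T^*G=-PF$. Because $T$ comes from a basis, it is a bijection, and all its singular values are at least one. Hence $|G|\le|F|$. Therefore

$$1=\langle Y,Y\rangle=\langle\Pi Y,G\rangle+\langle Y,F\rangle\le\bigl(2\kappa\sqrt R+1+o(1)\bigr)|F|\le\tfrac34+o(1).$$

This proves the claim.

To obtain (9), let $K=\max\{1,\max_tt^\beta e(t)\}$ and $b=\max\{100,50/\beta\}$. The integers

$$t_0=n,\qquad t_j=\lceil(Kt_{j-1})^b\rceil$$

satisfy (11), and $t_{2k}\le(2Kn)^{(b+1)^{2k}}$. The claim forces this quantity to exceed $2^{\gamma n}$. Since $N\le4^n$, we get $K\ge N^c$ for some $c=c(\kappa,\beta)>0$ and all large $n$. This is (9). The $\ell_p$ assertion follows from $\sigma_t(v)\le t^{-\beta}\|v\|_p$.

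Finally, suppose that $e(t)\le K\exp(-(\log t)^\beta)$ for all $t$, with $K$ fixed. Put $b=\max\{1,1/\beta\}$ and

$$t_0=n,\qquad t_j=\bigl\lceil\exp\bigl((100\log(Kt_{j-1}))^b\bigr)\bigr\rceil.$$

Then (11) holds, while $\log t_{2k}$ is bounded by a fixed power of $\log n$. This contradicts the claim for large $n$. □

### 4.2 Proof of Corollary 9

*Proof* (i) Let $A'$ be a Gaussian matrix with $d$ columns and $C\log d$ rows. With high probability, every $3$-sparse vector in $\mathbb R^d$ is the unique $\ell_1$-minimizer for its data. It is then the unique $\ell_q$-minimizer for every $q\le1$ [8, Chaps. 4 and 9]. This remains true when the minimization is restricted to $X$. The restricted problem is (1) with $A=A'D_n^*$, which is Gaussian because $D_n^*$ is an isometry. Also $d\le2N$.

(ii) Take $x$ and $m=t$ from (9). Since $\sigma_m(Tx)\le\sqrt2\kappa$, we have $m\ge N^{c/(2\beta)}$ for large $n$.

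Every minimizer has at most $m$ nonzero coefficients. Otherwise there would be a feasible direction supported on its nonzero coefficients, and $\|Tz\|_q^q$ would be strictly concave along that direction near the minimizer. Hence $\|\hat x-x\|_2\ge\sigma_m(Tx)/\kappa\ge m^{-\beta}$ for large $n$. □

### 4.3 Proof of Theorem 10

*Proof* It suffices to treat $q=1$, since $\|v\|_1\le\|v\|_q$. Now let $X\subset\mathbb R^d$ be the range of $D^*$, and put

$$\mathcal X=\{x\in X:\|x\|_1\le1\}.$$

We seek an isometry from $X$ onto $\mathbb R^N$ that makes all of $\mathcal X$ compressible. Throughout, $\varepsilon$ is smaller than a suitable absolute constant.

*Step 1: one prescribed accuracy.* We show that, for $K(\varepsilon)=\exp(\varepsilon^{-C})$ and $N\ge K(\varepsilon)$, there is a contraction $\Psi\in\mathbb R^{N\times d}$ with

$$\|\Psi\|_S\le K(\varepsilon),\qquad\Delta_\Psi(x)\le2\varepsilon\quad(x\in\mathcal X). \tag{16}$$

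We use the standard determinant potential argument. Choose $x_1,x_2,\dots\in\mathcal X$ successively, as long as this is possible, subject to

$$x_j^*\Bigl(\varepsilon^2I+\sum_{a<j}x_ax_a^*\Bigr)^{-1}x_j>1.$$

Each choice more than doubles $\det(I+\varepsilon^{-2}\sum_ax_ax_a^*)$. After $j$ choices this determinant is at most $(1+j/(N\varepsilon^2))^N$, by the arithmetic–geometric mean inequality on $X$. So the process stops before $M=\lceil N/\varepsilon\rceil$ choices.

Let $Z\in\mathbb R^{M\times d}$ have the chosen vectors as rows, padded with zeros. The stopping rule gives

$$(x^*y)^2\le\|Zy\|_2^2+\varepsilon^2\|y\|_2^2\qquad(x\in\mathcal X,\ y\in\mathbb R^d). \tag{17}$$

Put $\theta=\varepsilon^4$. Let $\mathcal I$ index the columns of $Z$ with $\ell_1$-norm above $1/\theta$. Then $\#\mathcal I\le\theta M$. Set these columns to zero to obtain $\tilde Z$, which has rank at most $N$ and $\|\tilde Z\|_S\le1/\theta$. Apply Lemma 5 to the range of $\tilde Z$, obtaining a set $J$ of rows.

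Let $B$ consist of the rows of $\theta\tilde Z$ indexed by $J$, together with the rows $e_i^*$ for $i\in\mathcal I$. Add zero rows if there are fewer than $N$. Then $\|B\|_S\le1$, and $B$ has at most $N+5\theta M\le N+\varepsilon^2N/16$ rows.

Put $\tau=\varepsilon\theta^{5/2}/10$, and let $Q$ be as in Lemma 7. For $x\in\mathcal X$, the vector $y=Qx$ vanishes on $\mathcal I$, because $B^*B$ is the identity on those coordinates. By (17) and Lemma 5,

$$\|y\|_2^4=(x^*y)^2\le100\theta^{-5}\|By\|_2^2+\varepsilon^2\|y\|_2^2\le2\varepsilon^2\|y\|_2^2.$$

Thus $\|Qx\|_2^2\le2\varepsilon^2$. Lemma 7, with $K=2$, gives (16).

*Step 2: improving the accuracy by a small change.* Let $\Phi\in\mathbb R^{N\times d}$ be any contraction with $\|\Phi\|_S\le K$, where $K\ge2$. We show that, for $K'=K^{\varepsilon^{-C}}$ and $N\ge K'$, there is a contraction $\Phi'$ with $\|\Phi'\|_S\le K'$ and

$$\Delta_{\Phi'}(x)\le3\varepsilon,\qquad\|\Phi'x-\Phi x\|_2\le C\bigl(\Delta_\Phi(x)+\sqrt\varepsilon\bigr)\quad(x\in\mathcal X). \tag{18}$$

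Take $\Psi$ from (16), and now put $\theta=\varepsilon^3$. Lemma 6 gives $E$ with $\|E\|_S\le1$ such that

$$B_0=(1-2\varepsilon)\Phi\Psi^*+\varepsilon E$$

has at most $6\theta N$ singular values below $\tau_0=\varepsilon\theta^5/5$. Let $\mathcal K$ be the corresponding right singular space. Then $\operatorname{dist}(v,\mathcal K)\le\|B_0v\|_2/\tau_0$.

Lemma 5 gives a set $J$ with $\#J\le10\theta N\le\varepsilon^2N/16$. Append the rows $\varepsilon e_i^*$, $i\in J$, to $B_0$, and call the result $B$. It is a contraction because $\|B_0\|\le1-\varepsilon$. It satisfies $\|B\|_S\le KK(\varepsilon)+2$ and

$$\|v\|_2\le10\theta^{-3/2}(\varepsilon^{-1}+\tau_0^{-1})\|Bv\|_2.$$

So Lemma 7 applies with $\tau=\varepsilon^C$ and $Q=0$. Let $\Gamma\in\mathbb R^{N\times N}$ be the resulting contraction, and set $\Phi'=\Gamma\Psi$. It has the required bound on $\|\Phi'\|_S$. For $x\in\mathcal X$,

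$$\Delta_{\Phi'}(x)^2=\Delta_\Psi(x)^2+\Delta_\Gamma(\Psi x)^2\le6\varepsilon^2.$$

Also $\|\Psi^*\Psi x-x\|_2\le\Delta_\Psi(x)\le2\varepsilon$. Therefore

$$\|B_0\Psi x-\Phi x\|_2\le5\varepsilon,\qquad\Delta_{B_0}(\Psi x)^2\le\Delta_\Phi(x)^2+10\varepsilon.$$

The second estimate of Lemma 7, applied to $\Psi x$, completes the proof of (18).

*Step 3: one basis for all accuracies.* Fix a small absolute $\varepsilon_0$, and put $\varepsilon_{j+1}=\varepsilon_j^2$. Let $K_j=\exp(\varepsilon_j^{-C_1})$, where the absolute constant $C_1$ is large enough that $K_0\ge K(\varepsilon_0)$ and $K_j^{\varepsilon_{j+1}^{-C}}\le K_{j+1}$. If $N<K_0$, any orthonormal basis satisfies (10) with a large enough constant.

Otherwise let $j_*$ be the last index with $K_{j_*}\le N$. Steps 1 and 2 give contractions $\Phi_0,\dots,\Phi_{j_*}$ such that, for $x\in\mathcal X$,

$$\|\Phi_j\|_S\le K_j,\qquad\Delta_{\Phi_j}(x)\le3\varepsilon_j,\qquad\|\Phi_{j+1}x-\Phi_jx\|_2\le C\varepsilon_j.$$

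Write the polar decomposition $\Phi_{j_*}|_X=OG$, where $0\preceq G\preceq I$ on $X$. Since $\dim X=N$, we may take $O$ to be an isometry from $X$ onto $\mathbb R^N$. From $(I-G)^2\preceq I-G^2$ we get

$$\|Ox-\Phi_{j_*}x\|_2\le\Delta_{\Phi_{j_*}}(x).$$

Hence $\|Ox-\Phi_jx\|_2\le C\varepsilon_j$ for every $j\le j_*$. Since $\|\Phi_jx\|_1\le K_j$,

$$\sigma_t(Ox)\le C\varepsilon_j+K_jt^{-1/2}\le C\varepsilon_j\qquad(t\ge K_j^3).$$

The bound $\sigma_t(Ox)\le C\varepsilon_j$ for $t\ge K_j^3$ also holds when $j>j_*$, because then $t>N$ and the error is zero.

For $K_j^3\le t<K_{j+1}^3$ we have $\log t\le3\varepsilon_j^{-2C_1}$, so $\varepsilon_j\le C(\log t)^{-1/(2C_1)}$. Values $t<K_0^3$ are absorbed into the constant. Thus $U^*=OD^*$ defines an orthonormal basis satisfying (10). □

## 5 Conclusion

Every tight frame in finite dimension can be replaced by an orthonormal basis that keeps its $\ell_q$-sparse signals, $q\le1$, compressible at a dimension-free logarithmic rate. No algebraic rate can be guaranteed, even for $3$-sparse signals and even if all bases of bounded condition number are allowed. In this sense, $\ell_q$-minimization with tight frames cannot be reduced to the theory for well-conditioned bases by any change of exponent.

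We have not determined the optimal universal rate. It is at least as fast as some power of $1/\log t$, and it is not $O(\exp(-(\log t)^\beta))$ for any $\beta>0$. We also make no claim about the cost of computing the basis in Theorem 10.
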